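\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\QG}{\operatorname{QG}}
\newcommand{\RG}{\operatorname{RG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1.} }{\hfill$\blacksquare$\par\medskip}

\title{Optimal first-order methods without tuning or line-search,\\ up to lower-order terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods with exactly optimal worst-case guarantees rely on problem parameters or on exact line-searches. We ask how many oracle calls it costs to do without both, for unconstrained Euclidean problems with an exact oracle. For the standard function classes, the cost is additive and of lower order.
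We first consider quasi-convex functions with $f(x)-f_\star\le h(\|x-x_\star\|^2)$ for a nondecreasing $h$, where a tuned method guarantees $h(R^2/n)$ after $n$ calls from distance $R$. Our method knows none of $h$, $R$, $n$ and $f_\star$. It takes only a resolution $\rho$, and matches this guarantee with $O(\log(R/\rho))$ extra calls at all horizons $n\le (R/\rho)^2$. Logarithmically many extra calls are necessary for deterministic methods that handle every $h$, even on convex functions.
We then show that $E$ methods with a suitable potential-based proof can share one stream of $n$ oracle calls, each missing only $\widetilde O(\sqrt{nE})$ of them. With a restart scheme, this gives a single method with no parameter and no line-search. It attains the optimal dimension-free leading constant on Lipschitz, on quadratically upper bounded and on smooth convex functions, and the optimal exponent on smooth strongly convex functions.
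\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
f_\star\triangleq\min_{x\in\R^d}f(x),
\end{equation}
where $f:\R^d\to\R$ has a minimizer $x_\star$ within distance $R>0$ of a starting point $x_0$. For several classes of convex functions, the best worst-case guarantee of a first-order method is known exactly. A user who wants this guarantee must know the class and tune the method to it.

Goujaud, Taylor and Dieuleveut~\cite{GTD} found a striking exception. Their heavy-ball method with exact line-search has no parameter. Yet it is exactly optimal at every iteration, both on convex functions with a quadratic upper bound and, by~\cite{DT20}, on Lipschitz convex functions. They asked for an adaptive method under more general growth bounds.

An exact line-search, however, is not a first-order oracle call. Carrying out each search by bisection multiplies the number of calls by a logarithm, and exact optimality is lost. This leaves a basic question. \emph{When every oracle call is counted, what is the price of not knowing the class, its parameters and the horizon?}

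\textbf{Exactly optimal methods.}
Exact complexities are known for Lipschitz convex functions~\cite{Nes04,DT20}, smooth convex functions~\cite{KF,Dro}, smooth strongly convex functions~\cite{TD,DT22} and convex functions with a quadratic upper bound~\cite{GTD}. Normalized subgradient steps handle general growth bounds when $R$ and the horizon are given~\cite{Nes04,Gri}. In the Lipschitz case, dropping only the horizon is already a problem. No step-size sequence makes the subgradient method optimal at every iteration~\cite{ZG}, and the same holds for all fixed-step methods~\cite{ZoG}.

\textbf{Parameter-free methods.}
Many methods adapt to unknown smoothness~\cite{Nes15,Lan}, to an unknown distance~\cite{CH,DM,DADA} or to unknown growth~\cite{JTZ,KVDG}. Their guarantees match the optimal ones up to a constant or slowly growing \emph{factor}. For smooth functions alone, there are also backtracking versions of the optimized gradient method~\cite{PR}. We know of no earlier method that attains the optimal leading constant on Lipschitz convex functions without the horizon, the value $f_\star$ or an exact search.

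We use the growth condition of~\cite{GTD}, without requiring concavity.

\begin{Def}\label{def:growth}
Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing. The function $f$ has growth $h$ if
\[
f(x)-f_\star\le h(\|x-x_\star\|^2)\qquad\text{for all }x\in\R^d .
\]
\end{Def}

Every function of the class $\RG^+(h)$ of~\cite{GTD} has growth $h$. The main examples are $h(s)=Ls/2$ (the class $\QG^+(L)$), $h(s)=M\sqrt s$ ($M$-Lipschitz functions) and their sum.

\textbf{Contributions and organization of the paper.}
Section~\ref{sec:results} shows that the price is an additive, lower-order number of calls. Section~\ref{sec:growth} gives a method for all growth bounds. It only needs quasi-convexity, and its price is logarithmic up to a horizon set by a resolution parameter. Section~\ref{sec:lower} shows that this logarithm is necessary when $h$ is arbitrary, and that the price is unbounded even on the Lipschitz class. Section~\ref{sec:share} shows how several methods can use the same oracle calls. Section~\ref{sec:univ} derives one method that is asymptotically optimal on nonsmooth, smooth and smooth strongly convex functions at once. Table~\ref{tab} summarizes the guarantees, and Section~\ref{sec:disc} discusses them. Complete proofs are in the appendix.

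\begin{table}[t]
\centering
\caption{Worst-case value of $\err_n$. The second column is for methods that know the class, $R$ and $n$. In the first row, $\Delta_n=\rho\sqrt n/R+O(\log(1+n+R/\rho))$. Algorithm~\ref{alg:univ} has no input other than $x_0$.}\label{tab}
\smallskip\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Class & Tuned & This paper & Method\\
\midrule
Quasi-convex, growth $h$ & $h(R^2/n)$ & $h\big(R^2/(n-\Delta_n)\big)$ & Alg.~\ref{alg:bundle}\\
Convex, concave growth $h$ & $h(R^2/n)$ & $(1+O(n^{-1/4}))\,h(R^2/n)$ & Alg.~\ref{alg:univ}\\
Convex, $L$-smooth & $(1+o(1))\,LR^2/n^2$ & $(1+O(n^{-1/4}))\,LR^2/n^2$ & Alg.~\ref{alg:univ}\\
$\mu$-strongly convex, $L$-smooth & $(1-\sqrt{\mu/L})^{2n+o(n)}$ & $(1-\sqrt{\mu/L})^{2n+o(n)}$ & Alg.~\ref{alg:univ}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notation and background results.}
Norms are Euclidean and $s_+=\max(s,0)$. A method is deterministic and queries points $x_0,x_1,\dots$ For convex $f$, each call returns the value and one subgradient. We measure the error of the best point among $n$ calls,
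\[
\err_n\triangleq\min_{k<n}f(x_k)-f_\star .
\]
In large enough dimension, the worst case of $\err_n$ for any method is at least:
\begin{itemize}
\item $h(R^2/n)$ on convex functions of growth $h$, if $h(0)=0$ and $r\mapsto h(r^2)$ is convex, as in the three examples above (this classical bound is recalled in Appendix~\ref{app:lower});
\item $(1-o(1))LR^2/n^2$ on $L$-smooth convex functions~\cite{Dro};
\item $\mu R^2(1-\sqrt{\mu/L})^{2n+o(n)}$ on $L$-smooth $\mu$-strongly convex functions~\cite{DT22}.
\end{itemize}

\section{Worst-case guarantees without tuning}\label{sec:results}

\subsection{One method for all growth bounds}\label{sec:growth}

In this subsection $f$ is quasi-convex. A call at $x$ returns $f(x)$ and a unit vector $g$ such that
\begin{equation}\label{eq:normal}
\ip{g}{y-x}\le0\qquad\text{whenever }f(y)<f(x).
\end{equation}
For convex $f$ one normalizes a subgradient. If the subgradient vanishes, any unit vector will do.

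Suppose that $f$ is below all observed values on a ball of radius $1/t$ around $x_0+z/t$. Then $(z,t)$ belongs to the polyhedron
\[
\mathcal K_k\triangleq\big\{(z,t)\in\R^d\times[0,\infty):\ \ip{g_i}{z-t(x_i-x_0)}\le-1\ \text{ for all } i<k\big\}.
\]
Let $I_k$ be the projection of $\mathcal K_k$ on the $t$ axis. For $t\in I_k$, let $z_k(t)$ be the shortest $z$ with $(z,t)\in\mathcal K_k$. If the right scale $t$ were known, querying $x_0+z_k(t)/t$ would increase $\|z_k(t)\|^2$ by at least one at each call. This is the argument behind the perceptron and level methods~\cite{Nov,LNN}, and it gives the optimal guarantee.

Our method serves all scales with one query. In the spirit of the center-of-gravity method~\cite{Lev}, it averages over $t$, with more weight on the scales that lag behind.

\begin{Alg}[Level method averaged over scales]\label{alg:bundle}\upshape
The input is $x_0$ and a resolution $\rho>0$. Set $A=40000$ and $\lambda_0=0$, and write
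\[
P_k(t)=\|z_k(t)\|^2+\rho t,\qquad X_k(t)=A+P_k(t)-\lambda_k .
\]
For $k=0,1,\dots$:
\begin{enumerate}
\item Query $\displaystyle x_k=x_0+\frac{\int_{I_k}z_k(t)X_k(t)^{-3}\,dt}{\int_{I_k}t\,X_k(t)^{-3}\,dt}$.
\item If $I_{k+1}$ is bounded or empty, stop (formally, repeat this query forever).
\item Set $\lambda_{k+1}=\lambda_k+1$ if $\min P_{k+1}\ge\lambda_k+1$. Otherwise set $\lambda_{k+1}=\lambda_k$, and say that the call is \emph{lost}.
\end{enumerate}
\end{Alg}

\begin{Th}[Main result: an additive price]\label{thm:main}
Let $f$ be quasi-convex with growth $h$, and let $\|x_0-x_\star\|\le R$. With the absolute constant $C=10^6$, set
\[
\Delta_n\triangleq\frac{\rho\sqrt n}{R}+C\log\Big(1+n+\frac R\rho\Big).
\]
For every $n\ge\Delta_n+1$, Algorithm~\ref{alg:bundle} satisfies
\[
\err_n\le h\Big(\frac{R^2}{n-\Delta_n}\Big).
\]
\end{Th}

\begin{pf}[Sketch of proof]
A call raises $P_k(t)$ by at least $(1+v(t))_+^2$, where $v$ has mean zero under the weights $X_k^{-3}$. When $v$ is moderate, the convexity of the square makes up for the scales that fall behind. When $v$ is large, it is nearly affine in $t$, and many scales jump far ahead. In both cases $\int X_k^{-2}$ does not increase. This integral shrinks by a constant factor at each lost call, and it cannot become too small while the error is large. See Appendix~\ref{app:main}.
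\end{pf}

The resolution plays the part of a line-search tolerance. For $\rho\le R/2$ and all $n\le(R/\rho)^2$, the price is $O(\log(R/\rho))$ calls in total. This is the order of the cost of \emph{one} bisection, where a line-search method performs $n$ of them. For any fixed $\rho$, we still have $\Delta_n=O(\sqrt n)$ as $n\to\infty$.

\subsection{First-order lower bounds}\label{sec:lower}

The logarithm cannot be removed, even if $f$ is convex and $R$ is known.

\begin{Th}[The logarithm is necessary]\label{thm:log}
Let $N\ge16$ be an integer, $d\ge10N$ and $R>0$. For every method there are $r$ with $N\le R^2/r^2\le5N$, and a convex $f$ of growth $h(s)=(\sqrt s-r)_+$ with $\|x_0-x_\star\|\le R$, such that
\[
\err_n>0\qquad\text{for all } n\le R^2/r^2+\tfrac12\log_3N-5 .
\]
\end{Th}

\begin{pf}[Sketch of proof]
After $N$ orthogonal subgradients, the balls that correspond to different radii $r$ are spread along a line. The oracle makes the method search this line before it reveals any new direction. See Appendix~\ref{app:lower}.
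\end{pf}

Consider the smallest $\Delta$ for which one method guarantees $\err_n\le h(R^2/(n-\Delta))$ for all $h$ and all $\Delta+1\le n\le6N$. Theorem~\ref{thm:main} with $\rho=R/\sqrt N$ and Theorem~\ref{thm:log} show that it is $\Theta(\log N)$ in large dimension. The function $h$ in Theorem~\ref{thm:log} is not concave. For the Lipschitz class alone, we prove a smaller price that is still unbounded.

\begin{Th}[No method is exactly optimal at all horizons]\label{thm:loglog}
There is an absolute constant $c>0$ such that the following holds for all large $N$ and $d\ge2N+1$. For every method, even one that knows $M$ and $R$, there are $n$ with $c\log\log N<n\le N$ and an $M$-Lipschitz convex $f$ with $\|x_0-x_\star\|\le R$ such that
\[
\err_n\ge\frac{MR}{\sqrt{n-c\log\log N}} .
\]
\end{Th}

\begin{pf}[Sketch of proof]
The oracle first makes the method search for the order of magnitude of the final error, using a single direction. See Appendix~\ref{app:lower}.
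\end{pf}

\subsection{Sharing oracle calls between methods}\label{sec:share}

Many convergence proofs remain valid when the oracle is called at a point $x$ other than the intended point $y$. Only an error term proportional to $\ip{g}{y-x}$ appears. This observation underlies~\cite{DT20} and the main theorem of~\cite{GTD}, where an exact search cancels the term. We will only keep its running sum under control.

\begin{Def}
A \emph{candidate} is a rule that proposes a point $y$ and a weight $w>0$, given the oracle answers it has accepted so far. When it accepts an answer $(x,f(x),g)$, it \emph{earns} $w\ip{g}{y-x}$. Its total earnings are denoted by $\Gamma$.
\end{Def}

\begin{Alg}[Sharing]\label{alg:share}\upshape
The input is a nonincreasing sequence $\theta_k\in(0,\frac12]$ and a family of candidates. Candidate $e$ has a starting round and numbers $0<\tau_e\le K_e$, and finitely many candidates start in each round. The wealth of $e$ is $W_e=\tau_e+\Gamma_e$. It is \emph{active} if it has started and $W_e\le K_e$. In round $k=1,2,\dots$, with sums over the active candidates:
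\begin{enumerate}
\item Query $x=\sum_e\frac{w_e}{W_e}y_e\big/\sum_e\frac{w_e}{W_e}$ (or $x_0$ if none is active), and receive $g$.
\item Compute $r_e=w_e\ip{g}{y_e-x}/W_e$.
\item If $\sum_e(r_e)_+\le\theta_k$, all active candidates accept the answer. Otherwise only those with $r_e>0$ accept it, and the round is \emph{split}.
\end{enumerate}
\end{Alg}

\begin{Th}[Few rounds are split]\label{thm:share}
Whatever the oracle answers, $\Gamma_e>-\tau_e$ at all times. Let $S_n$ be the sum of $\log(2K_e/\tau_e)$ over the candidates that have started by round $n$. The number of split rounds among the first $n$ is at most
\[
\frac2{\theta_n}\Big(S_n+2\sum_{k=1}^n\theta_k^2\Big).
\]
For a given $n$ and $E$ candidates with common $\tau$ and $K$, a suitable constant $\theta_k$ gives at most $6\sqrt{nE\log(2K/\tau)}$ split rounds.
\end{Th}

\begin{pf}[Sketch of proof]
The relative gains $r_e$ sum to zero. So $\sum_e\log W_e$ decreases only at second order in an ordinary round, and increases at first order in a split round. See Appendix~\ref{app:share}.
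\end{pf}

Feeding one gradient to many copies of a method is familiar in online learning~\cite{MetaGrad,Cut}, where it adds a regret term to the guarantee. An optimization method, unlike an online learner, may ignore an answer. Theorem~\ref{thm:share} uses this freedom to replace the regret by a tolerance $\tau$, on which the cost depends only logarithmically.

\subsection{One method for nonsmooth, smooth and strongly convex functions}\label{sec:univ}

We use two kinds of candidates. Both start from $z_0=x_0$. Below, $u_m$ and $g_m$ are the point and the (unnormalized) subgradient of the $m$-th accepted answer.
\begin{itemize}
\item $\mathsf{Sub}(L)$ is the subgradient method. Its $m$-th proposal is $y=z_{m-1}$ with $w=2/L$, and $z_m=z_{m-1}-g_m/L$.
\item $\mathsf{Acc}(L,\delta)$ is a slightly damped optimized gradient method~\cite{KF}. Let $\beta_m=(1-\delta)m$, $B_m=\beta_1+\dots+\beta_m$ and $u_m^+=u_m-g_m/L$. Its $m$-th proposal and its update are
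\[
y=\frac{B_{m-1}u_{m-1}^++\beta_mz_{m-1}}{B_m},\qquad w=\frac{2B_m}L,\qquad z_m=z_{m-1}-\frac{\beta_m}Lg_m .
\]
\end{itemize}
For strong convexity we add restarts with guessed parameters, a classical device~\cite{NN85,Nes13}. They use the method ITEM of Taylor and Drori~\cite{TD}. Started at $u$ on an $L$-smooth $\mu$-strongly convex function, with $q=\mu/L$, it returns after $m$ calls a point $u'$ with
\begin{equation}\label{eq:item}
\|u'-x_\star\|\le\min\{1,\,q^{-1/2}(1-\sqrt q)^m\}\,\|u-x_\star\| .
\end{equation}

\begin{Alg}[A method without parameters]\label{alg:univ}\upshape
The method interleaves two processes.

\emph{Shared process.} This is Algorithm~\ref{alg:share} with $\theta_k=k^{-1/4}/2$. For each $N=2^4,2^5,\dots$, put $\delta=N^{-1/4}$. In round $\lceil N^{3/4}\rceil$, start $\mathsf{Sub}(L)$ and $\mathsf{Acc}(L,\delta)$ for all $L\in(1+\delta)^{\mathbb Z}\cap[N^{-2},N^2]$, with $\tau=1/N$ and $K=N$.

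\emph{Trials.} The first call is at $u=x_0$. Write $g(u)$ for the subgradient received at $u$. Epoch $j\ge0$ consists of calls $2^j+1,\dots,2^{j+1}$. Let $m_j=\lceil2^{j/4}\rceil$, and list the pairs $\mu'<L'$ in $\{1/j,2/j,\dots,j\}$ by decreasing $q'=\mu'/L'$. The list is empty for $j\le1$. A trial runs ITEM from $u$ with the current pair for $m_j$ calls, and then queries its output $u'$. It succeeds if
\[
\|g(u')\|\le\min\{1,\,q'^{-3/2}(1-\sqrt{q'})^{m_j}\}\|g(u)\|\quad\text{and}\quad\|u'-u\|\le2\|g(u)\|/\mu' .
\]
After a success, set $u\gets u'$ and try the same pair again. After a failure, move to the next pair. A trial interrupted by the end of the epoch is discarded. If the list is exhausted, the rest of the epoch goes to the shared process, which resumes where it stopped.
\end{Alg}

\begin{Th}[Simultaneous asymptotic optimality]\label{thm:univ}
Let $f$ be convex and $\|x_0-x_\star\|\le R$. Algorithm~\ref{alg:univ} satisfies the following as $n\to\infty$.
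\begin{enumerate}
\item If $f$ has growth $h$, with $h$ concave, strictly increasing and $h(0)=0$, then
\[\err_n\le(1+O(n^{-1/4}))\,h(R^2/n).\]
\item If $f$ is $L$-smooth, then $\err_n\le(1+O(n^{-1/4}))\,LR^2/n^2$.
\item If $f$ is $L$-smooth and $\mu$-strongly convex, $0<\mu<L$, then $\err_n\le LR^2(1-\sqrt{\mu/L})^{2n-o(n)}$.
\item If $\nabla f$ is H\"older continuous with exponent $\nu\in(0,1)$, then $\err_n=O(n^{-(1+3\nu)/2})$.
\end{enumerate}
The $O(\cdot)$ and $o(\cdot)$ terms depend on $R$ and on the parameters of the class, but not on $f$ or $d$.
\end{Th}

\begin{pf}[Sketch of proof]
Some candidate is tuned within a factor $1+\delta$, and by Theorem~\ref{thm:share} it accepts $n-O(n^{3/4})$ answers. Trials either use few calls or find a very small subgradient. See Appendix~\ref{app:univ}.
\end{pf}

\section{Discussion and concluding remarks}\label{sec:disc}

\subsection{Optimality at every horizon}

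On $M$-Lipschitz convex functions, Theorem~\ref{thm:main} gives $\err_n\le MR/\sqrt{n-\Delta_n}$. The obstructions of~\cite{ZG,ZoG} therefore do not affect the leading constant, once adaptive methods are allowed to return their best point. Theorem~\ref{thm:loglog} shows that an obstruction remains at lower order for all deterministic methods. Its proof fixes $n$ before the last query. So it also covers methods whose output at each horizon is a point that they have not queried.

\subsection{Adaptivity without line-search}

Theorems~\ref{thm:main} and~\ref{thm:univ} answer the question of~\cite{GTD} on adaptivity to $\RG^+(h)$, in the plain first-order model. The first also replaces convexity by quasi-convexity. By the lower bounds recalled in the introduction, Algorithm~\ref{alg:univ} has the best possible leading term on Lipschitz functions, on $\QG^+(L)$, for $h(s)=M\sqrt s+Ls/2$, and on smooth functions. It has the best possible exponent under strong convexity. The H\"older rate has the optimal order~\cite{NN85}, and we make no claim about its constant.

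\subsection{Using the analysis for other methods}

Suppose that a candidate has a proof of the form $V_m+\Gamma\le R^2$ after $m$ accepted answers, where $V_m\ge0$ measures its error. Run it among $E$ candidates, with $K\ge R^2+\tau$. It stays active, and after $n$ calls it satisfies $V_m\le R^2+\tau$ with $m\ge n-6\sqrt{nE\log(2K/\tau)}$. The other candidates may rest on false assumptions. For such methods, a grid search over $E$ tunings thus costs $n+o(n)$ calls instead of $En$, whenever $E\log(2K/\tau)=o(n)$.

\textbf{Limitations.}
The results count calls to an exact oracle, in exact arithmetic, and concern the best queried point. Algorithm~\ref{alg:bundle} stores all cuts and solves a parametric quadratic program at each step, and we did not optimize its large constant. Algorithm~\ref{alg:univ} uses only vector operations, but its guarantees are asymptotic. On the Lipschitz class alone, the price for all horizons up to $N$ lies between $\log\log N$ and $\log N$, and we do not know its order. We also do not know whether the term $\rho\sqrt n/R$ can be removed.

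\paragraph{Conclusion.}
On the standard classes of Table~\ref{tab}, knowing the class, its parameters and the horizon saves only a vanishing fraction of the oracle calls in the worst case. For general growth bounds and horizons up to $N$, it saves $\Theta(\log N)$ calls. Whether a logarithmic price is possible for smooth and nonsmooth functions simultaneously is open.

\begin{thebibliography}{99}\small
\bibitem{CH} Y.~Carmon and O.~Hinder. Making SGD parameter-free. \emph{COLT}, 2022.
\bibitem{Cut} A.~Cutkosky. Combining online learning guarantees. \emph{COLT}, 2019.
\bibitem{DM} A.~Defazio and K.~Mishchenko. Learning-rate-free learning by D-Adaptation. \emph{ICML}, 2023.
\bibitem{Dro} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39, 2017.
\bibitem{DT20} Y.~Drori and A.~Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.}, 184, 2020.
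\bibitem{DT22} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68, 2022.
\bibitem{MetaGrad} T.~van Erven and W.~Koolen. MetaGrad: multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.
\bibitem{Gri} B.~Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{JTZ} L.~Jiang, K.~Tang and Z.~Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
\bibitem{KF} D.~Kim and J.~Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159, 2016.
\bibitem{KVDG} I.~Kuruzov, A.~Vyguzov, I.~Dorofeev and A.~Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.
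\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.
\bibitem{Lev} A.~Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Doklady}, 6, 1965.
\bibitem{DADA} M.~Moshtaghifar, A.~Rodomanov, D.~Vankov and S.~Stich. DADA: dual averaging with distance adaptation. arXiv:2501.10258, 2025.
\bibitem{NN85} A.~Nemirovskii and Y.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25, 1985.
\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Nes13} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140, 2013.
\bibitem{Nes15} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152, 2015.
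\bibitem{Nov} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{PR} C.~Park and E.~Ryu. Optimal first-order algorithms as a function of inequalities. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{TD} A.~Taylor and Y.~Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 199, 2023.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem{ZoG} A.~Zoll and B.~Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.
\end{thebibliography}

\appendix
\section*{Organization of the appendix}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:share} proves Theorem~\ref{thm:share}, which is used in Appendix~\ref{app:univ} to prove Theorem~\ref{thm:univ}. We translate the problem so that $x_0=0$.

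\section{Main result: the guarantee for all growth bounds}\label{app:main}

\subsection{The weights}

\begin{Lem}\label{lem:shape}
Let $X$ be convex and continuous on a half-line $I=[t_-,\infty)$, with $X(t)\to\infty$. Suppose that its minimum $a$ is positive and attained at $t_*$. Let $\sigma=a^3\int_IX^{-3}$, and let $\E$ denote the mean for the density proportional to $X^{-3}$ on $I$. Then
\[
\text{(i) }\int_IX^{-2}\le2a\int_IX^{-3},\qquad
\text{(ii) }|t-t_*|\le\frac{2\sigma X(t)}a,\qquad
\text{(iii) }\E|t-\E t|\ge\frac\sigma4 .
\]
\end{Lem}

\begin{pf}
The function $X$ grows at least linearly, so all these integrals are finite.

(i) The function $(t-t_*)X^{-2}$ is nonpositive at $t_-$ and tends to $0$ at infinity. Its derivative therefore has a nonnegative integral. Convexity gives $(t-t_*)X'\ge X-a$ almost everywhere. So this derivative is at most $X^{-2}-2(X-a)X^{-3}=2aX^{-3}-X^{-2}$.

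(ii) Let $s=X(t)/a$. Between $t_*$ and $t$ the function $X$ lies below its chord, so
\[
\sigma\ge|t-t_*|\int_0^1(1+(s-1)\xi)^{-3}d\xi=|t-t_*|\,\frac{s+1}{2s^2}\ge\frac{|t-t_*|}{2s}.
\]

(iii) The density is at most $1/\sigma$. Hence $|t-\E t|>\xi$ has probability at least $1-2\xi/\sigma$. Integrate over $\xi\in[0,\sigma/2]$.
\end{pf}

As long as Algorithm~\ref{alg:bundle} has not stopped, $I_k$ is a closed half-line. The function $P_k$ is obtained by minimizing the coercive convex function $\|z\|^2+\rho t$ over the sections of $\mathcal K_k$. It is thus convex and lower semicontinuous, hence continuous on $I_k$. Since $P_{k+1}\ge P_k$ on $I_{k+1}\subset I_k$, induction gives
\begin{equation}\label{eq:inv}
0\le\lambda_k\le\min P_k,\qquad\text{so that}\qquad X_k\ge A .
\end{equation}
Lemma~\ref{lem:shape} therefore applies to $X_k$.

\subsection{One oracle call}

\begin{Lem}\label{lem:step}
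Let $\Phi_k=\int_{I_k}X_k^{-2}$, and suppose that $I_{k+1}$ is unbounded. Then $\Phi_{k+1}\le\Phi_k$. If the call at $x_k$ is lost, then $\Phi_{k+1}\le e^{-1/(A+2)}\Phi_k$.
\end{Lem}

\begin{pf}
Write $X=X_k$ and $z=z_k$, and use the notation of Lemma~\ref{lem:shape}.

\emph{Step 1: the curve $z(t)$ is concentrated.} The point $(z(t_*),t_*)$ minimizes $\|z\|^2+\rho t$ over the convex set $\mathcal K_k$. First-order optimality gives
\[
\|z(t)-z(t_*)\|^2\le X(t)-a .
\]
Part (i) of Lemma~\ref{lem:shape} says that $\E X\le2a$, so $\E\|z-z(t_*)\|^2\le a$. Let $\bar z=\E z$ and $\bar t=\E t>0$, so that $x_k=\bar z/\bar t$. Using also part (ii), we obtain
\begin{equation}\label{eq:conc}
\E\|z-\bar z\|\le\sqrt a,\qquad\|z-\bar z\|\le2\sqrt X,\qquad|t-\bar t|\le\frac{2\sigma X}a+4\sigma\le\frac{6\sigma X}a .
\end{equation}

\emph{Step 2: the progress at each scale.} Let $b=\ip{g_k}{x_k}$ and
\[
v(t)=\ip{g_k}{z(t)-tx_k}=\ip{g_k}{z(t)-\bar z}-b(t-\bar t).
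\]
Then $\E v=0$. For $t\in I_{k+1}$, the new constraint forces $\|z_{k+1}(t)-z(t)\|\ge(1+v(t))_+$. The point $z(t)$ is the projection of $0$ on a convex set that contains $z_{k+1}(t)$. Hence
\begin{equation}\label{eq:prog}
P_{k+1}(t)\ge P_k(t)+1+D(t),\qquad D\triangleq(1+v)_+^2-1\ge-1 .
\end{equation}

\emph{Step 3: we show that $\int_{I_k}(X+D)^{-2}\le\Phi_k$.} Since $(1+D/X)^2\ge1+2D/X>0$,
\[
X^{-2}-(X+D)^{-2}\ge2X^{-3}G,\qquad G\triangleq\frac{DX}{X+2D}.
\]
So it suffices to prove $\E G\ge0$. For fixed $X\ge A$, view $G$ as a function $G(v)$. It is nondecreasing, and $G\ge-X/(X-2)\ge-2$. Moreover
\begin{equation}\label{eq:G}
G(v)\ge2v\qquad\text{for all }v\le X/5 .
\end{equation}
For $v\le-1$ this follows from $G\ge-2$. For $v\ge-1$ we have $D=2v+v^2$, and it follows from the identity $G(v)-2v=v^2(X-8-4v)/(X+2D)$.

Let $\kappa=\min\{1,\,a/(40|b|\sigma)\}$, with $\kappa=1$ if $b=0$. By \eqref{eq:conc} and $\sqrt X\ge200$,
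\[
\kappa|v|\le2\sqrt X+\tfrac6{40}X\le X/5\qquad\text{on all of } I_k .
\]
If $\kappa=1$, then \eqref{eq:G} gives $\E G\ge2\E v=0$. Suppose that $\kappa<1$. Where $v\ge0$, we have $G(v)\ge G(\kappa v)\ge2\kappa v$. Elsewhere $G\ge-2$. Since $2\E v_+=\E|v|$, part (iii) of Lemma~\ref{lem:shape} and \eqref{eq:conc} give
\[
\E G\ge\kappa\,\E|v|-2\ge\kappa\Big(\frac{|b|\sigma}4-\sqrt a\Big)-2\ge\frac a{160}-\sqrt a-2 .
\]
This is positive because $a\ge40000$.

\emph{Step 4: conclusion.} Let $Y=A+P_{k+1}-\lambda_k-1$. By \eqref{eq:prog}, $Y\ge X+D$ on $I_{k+1}$, so $\int_{I_{k+1}}Y^{-2}\le\Phi_k$. If the call is not lost, then $X_{k+1}=Y$ and we are done. If it is lost, then $Y=X_{k+1}-1$ and $\min X_{k+1}<A+1$. The convexity of $s\mapsto s^{-2}$ and part (i) of Lemma~\ref{lem:shape} give
\[
\Phi_k\ge\int_{I_{k+1}}\big(X_{k+1}^{-2}+2X_{k+1}^{-3}\big)\ge\Big(1+\frac1{A+1}\Big)\Phi_{k+1}\ge e^{1/(A+2)}\Phi_{k+1}.
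\]
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{pf}
Let $r=R/\sqrt{n-\Delta_n}\le R$, and suppose that $\err_n>h(r^2)$. For each $i<n$ we then have $f(x_\star+rg_i)<f(x_i)$. By \eqref{eq:normal}, $\ip{g_i}{x_\star-x_i}\le-r$. Hence $(tx_\star,t)\in\mathcal K_n$ for all $t\ge1/r$. In particular the method has not stopped, and
\[
P_n(t)\le t^2R^2+\rho t\qquad\text{for } t\ge1/r .
\]
Let $U=1+n+R/\rho\ge2$ and $T=R^2/r^2+\rho/r$. Since $\rho/r\le\rho\sqrt n/R$, we have $T\le n-C\log U$. By \eqref{eq:inv}, $\lambda_n\le P_n(1/r)\le T$. The number $\ell=n-\lambda_n$ of lost calls therefore satisfies
\[
\ell\ge C\log U .
\]

On $[1/r,2/r]$ we have $X_n\le A+4T\le AU$. So $\Phi_n\ge1/(rA^2U^2)$. On the other hand, $\Phi_0=\int_0^\infty(A+\rho t)^{-2}dt=1/(A\rho)$. Lemma~\ref{lem:step} gives
\[
\ell\le(A+2)\log\frac{\Phi_0}{\Phi_n}\le(A+2)\log\frac{rAU^2}\rho\le19(A+2)\log U,
\]
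where we used $r/\rho\le U$ and $A\le2^{16}\le U^{16}$. Since $19(A+2)<C$, this is a contradiction.
\end{pf}

\section{First-order lower bounds}\label{app:lower}

We use resisting oracles. A \emph{fresh} vector is a unit vector orthogonal to all queries so far, including the current one, and to all directions chosen earlier. The stated dimensions are large enough for fresh vectors to exist.

We first recall the bound $h(R^2/n)$, for $d\ge2n$. Let $H(r)=h(r^2)$ be convex with $H(0)=0$, and let $r=R/\sqrt n$. Choose a fresh $e_k$ at each call, and set $f(x)=H(\max_{k<n}(r-\ip{e_k}{x})_+)$. At $x_k$, the pieces of index at least $k$ all equal $r$. So the oracle can answer using only $e_0,\dots,e_k$, and $f(x_k)\ge H(r)$. The point $x_\star=r\sum_ke_k$ has norm $R$ and value $0$, and $f$ has growth $h$.

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{pf}
Rescale so that $R^2=4N$, and let $\tau=1/(20N)$. At call $k$ we will choose an affine function $\ell_k$ with a unit gradient and $\ell_k(x_k)>0$. We answer according to
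\[
f_k=\max\{0,\eta_0\ell_0,\dots,\eta_k\ell_k\}.
\]
Here $\eta_k\in(0,1]$ is so small that $\eta_k\ell_k(x_i)<f_i(x_i)$ for all $i<k$. This is possible because $f_i(x_i)>0$. The last function $f$ agrees with $f_i$ near $x_i$. So all answers are correct for $f$, and all queried values are positive. There are three phases.

\emph{Phase 1.} For the first $N$ calls, choose a fresh $e_k$ and take $\ell_k(x)=\tau-\ip{e_k}{x}$. Then let $w=N^{-1/2}\sum_{k<N}e_k$.

\emph{Phase 2.} This phase has $m=\lfloor\log_3(\sqrt N/4)\rfloor$ calls. We maintain an interval, initially $[\sqrt N,2\sqrt N]$. If $\ip{w}{x_k}$ is at most its midpoint, replace the interval by its upper third $[\alpha,\beta]$ and take $\ell_k(x)=\alpha-\ip{w}{x}$. Otherwise replace it by its lower third $[\alpha,\beta]$ and take $\ell_k(x)=\ip{w}{x}-\beta$. The final interval has length at least $4$. Write its midpoint as $s\sqrt N$, with $s\in[1,2]$.

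\emph{Phase 3.} Let $p=\lfloor4N/s^2\rfloor\in[N,4N]$. Treat the next $p-N$ calls as in Phase 1.

Let $x_\star$ be $s$ times the sum of the $p$ fresh vectors, and let $r=s-\tau$. Then $\|x_\star\|\le R$. On the ball of radius $r$ around $x_\star$, we have $\ip{e_k}{x}\ge\tau$ for every fresh vector, and $|\ip{w}{x}-s\sqrt N|\le2$. So every $\ell_k$ is nonpositive there, and $f$ vanishes on this ball. As $f$ is nonnegative and $1$-Lipschitz, it has the required growth. Finally,
\[
N\le\frac{R^2}{r^2}\le\frac{4N}{s^2}(1+3\tau)\le p+2\le5N .
\]
The number of calls with a positive value is at least $p+m\ge R^2/r^2+\frac12\log_3N-5$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:loglog}}

\begin{pf}
Rescale so that $M=R=1$. Fix an integer $J\ge1$ and a unit vector $e$. Let $Q=2^{J+2}$ and $s(x)=\ip{e}{x}$. The function $f$ will be a maximum of affine pieces with gradients of norm at most $1$. The first piece is $-s(x)$, and each call is answered with a largest current piece. We must check that no later piece exceeds an answered value.

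\emph{The first $J$ calls.} We maintain an interval of exponents, initially $[-1-2\cdot3^J,-1]$. At call $j=0,\dots,J-1$, let $c_j$ be $Q$ raised to its midpoint.
\begin{itemize}
\item If $s(x_j)\le c_j$, the call is \emph{short}. Keep the upper third of the interval.
\item Otherwise the call is \emph{long}. Add the piece $\ell_j(x)=2^{-j}(s(x)-c_j/2)$ before answering, and keep the lower third.
\end{itemize}
Let $\varepsilon\le1/8$ be $Q$ raised to a point of the final interval. Each kept third is at distance at least $1$ from the midpoint. So if call $i$ is short, then $\varepsilon$ and all later $c_j$ are at least $Qc_i$. If call $i$ is long, then $\varepsilon\le c_i/Q$. All answered values are at least $-\varepsilon$.

Consider a long call $j$ and an earlier call $i$. If $i$ is long, then $\ell_j(x_i)\le2^{-i-1}s(x_i)\le\ell_i(x_i)$. If $i$ is short, then $\ell_j(x_i)+s(x_i)\le2c_i-2^{-J}Qc_i<0$. In both cases the answer at $x_i$ remains valid.

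\emph{The next $p=\lfloor\varepsilon^{-2}\rfloor-4$ calls.} At each of them, choose a fresh $e_k$ and add the piece $-\varepsilon-\ip{e_k}{x}$. It equals $-\varepsilon$ at all queries so far. So earlier answers remain valid, and the new value is at least $-\varepsilon$. At the end, add the constant piece $-2\varepsilon$.

The point $x_\star=2\varepsilon e+\varepsilon\sum_ke_k$ has norm at most $1$. For a long call $j$,
\[
\ell_j(x_\star)\le2^{-j}(2-Q/2)\varepsilon\le-2\varepsilon .
\]
The other pieces equal $-2\varepsilon$ at $x_\star$. Hence $x_\star$ is a minimizer and $f_\star=-2\varepsilon$. With $n=J+p$, we get
\[
\err_n\ge\varepsilon\ge(n-J+5)^{-1/2},\qquad J\le n\le J+Q^{2+4\cdot3^J}.
\]
Take the largest $J$ for which this upper bound on $n$ is at most $N$. For large $N$, it satisfies $J-5\ge c\log\log N$.
\end{pf}

\section{Sharing oracle calls}\label{app:share}

\begin{pf}[Proof of Theorem~\ref{thm:share}]
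The choice of the query gives $\sum_er_e=0$. Accepting the answer multiplies $W_e$ by $1+r_e$. In a round that is not split, the positive parts and the negative parts of the $r_e$ each sum to at most $\theta_k\le\frac12$. In a split round no wealth decreases. So all wealths stay positive, that is, $\Gamma_e>-\tau_e$.

Consider the following sum over the candidates that have started:
\[
\Psi=\sum_e\log\frac{\min\{W_e,2K_e\}}{\tau_e}.
\]
A candidate contributes $0$ when it starts, and $\Psi\le S_n$ after round $n$. Recall that active candidates have $W_e\le K_e$. If round $k$ is not split, $\Psi$ changes by
\[
\sum_e\log(1+r_e)\ge\sum_e(r_e-r_e^2)\ge-2\theta_k^2 .
\]
If it is split, $\Psi$ increases by at least
\[
\sum_e\log\big(1+\min\{(r_e)_+,1\}\big)\ge\log(1+\theta_k)\ge\theta_n/2 .
\]
Summing over the rounds proves the bound.

For the last claim, let $S=E\log(2K/\tau)$. If $S\le n/2$, the choice $\theta_k=\sqrt{S/(2n)}$ gives $4\sqrt{2nS}\le6\sqrt{nS}$. Otherwise $6\sqrt{nS}\ge n$ and there is nothing to prove.
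\end{pf}

\section{Simultaneous asymptotic optimality}\label{app:univ}

\subsection{The two candidates}

Let $\Gamma_m$ denote the earnings of a candidate after $m$ accepted answers. In both lemmas $f$ is convex, $\alpha\ge0$, and the accepted points $u_i$ are arbitrary.

\begin{Lem}\label{lem:sub}
If $f(x)-f_\star\le\alpha+\frac L2\|x-x_\star\|^2$ for all $x$, then $\mathsf{Sub}(L)$ satisfies
\[
\Gamma_m+\frac2L\sum_{i=1}^m\big(f(u_i)-f_\star-\alpha\big)\le R^2 .
\]
\end{Lem}

\begin{pf}
As in~\cite{GTD}, compare the tangent at $u_i$ with the upper bound at the point $x_\star+g_i/L$. This gives $\ip{g_i}{u_i-x_\star}\ge f(u_i)-f_\star-\alpha+\|g_i\|^2/(2L)$. Therefore
\[
\|z_i-x_\star\|^2\le\|z_{i-1}-x_\star\|^2-\frac2L\ip{g_i}{z_{i-1}-u_i}-\frac2L\big(f(u_i)-f_\star-\alpha\big).
\]
Sum over $i$.
\end{pf}

\begin{Lem}\label{lem:acc}
Suppose that $f$ is differentiable and $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2+\alpha$ for all $x,y$. Let $F_i=f(u_i)-\|g_i\|^2/(2L)-f_\star$. Then $F_i+\alpha\ge0$, and $\mathsf{Acc}(L,\delta)$ satisfies
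\[
\Gamma_m+\frac{2B_m}L(F_m+\alpha)+\frac{\delta(1-\delta)}{L^2}\sum_{i=1}^mi^2\|g_i\|^2\le R^2+\frac{4\alpha m^3}L .
\]
\end{Lem}

\begin{pf}
The hypothesis gives $f_\star\le f(u_i^+)\le f_\star+F_i+\alpha$. Next, compare the tangent at $u_i$ with the upper bound based at $u_j$, at the point $u_j-(g_j-g_i)/L$. After rearranging, this gives
\[
F_i-F_j\le\ip{g_i}{u_i^+-u_j^+}+\alpha .
\]
The same holds with $x_\star$ and $0$ in place of $u_j^+$ and $F_j$. Add the inequality for $j=i-1$ with weight $B_{i-1}$ to the one for $x_\star$ with weight $\beta_i$:
\[
B_iF_i-B_{i-1}F_{i-1}\le\ip{g_i}{B_iu_i^+-B_{i-1}u_{i-1}^+-\beta_ix_\star}+B_i\alpha .
\]
Let $V_i=\frac{2B_i}LF_i+\|z_i-x_\star\|^2$, with $V_0=\|x_\star\|^2$, and let $y_i$ be the $i$-th proposal. Expanding $\|z_i-x_\star\|^2$ gives
\[
V_i-V_{i-1}\le-\frac{2B_i}L\ip{g_i}{y_i-u_i}-\frac{2B_i-\beta_i^2}{L^2}\|g_i\|^2+\frac{2B_i\alpha}L .
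\]
Sum over $i$, and use $2B_i-\beta_i^2\ge\delta(1-\delta)i^2$ and $B_i\le i^2$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:univ}}

\begin{pf}
\emph{Step 1: the shared process alone.} We first prove items 1, 2 and 4 with $n$ counting only the rounds of the shared process. The candidates started by round $n$ have $N\le n^{4/3}$, and each $N$ contributes $O(N^{1/4}\log N)$ of them. So $S_n=O(n^{1/3}\log^2n)$. Since $\sum_{k\le n}\theta_k^2=O(\sqrt n)$, Theorem~\ref{thm:share} shows that $O(n^{3/4})$ rounds are split.

Let $N$ be the power of two with $N\le n<2N$, and consider the candidates attached to $N$. Any of them that stays active accepts $m\ge n-O(n^{3/4})$ answers, and its earnings always exceed $-1/N$.

\emph{Item 1.} Let $s\mapsto\alpha+L_0s/2$ be a supporting line of $h$ at $R^2/n$. By concavity, $\alpha\ge0$ and
\[
0<\frac{h(2R^2)-h(R^2)}{R^2}\le\frac{L_0}2\le\frac{n\,h(R^2)}{R^2}.
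\]
So for large $n$ the grid contains some $L'\in[L_0,(1+\delta)L_0]$, and Lemma~\ref{lem:sub} applies to $\mathsf{Sub}(L')$. If $\err_n\le\alpha$, we are done. Otherwise the lemma gives $\Gamma\le R^2$ throughout, so the candidate stays active when $N\ge R^2+1$. The lemma then yields
\[
\err_n\le\alpha+\frac{L'(R^2+1/N)}{2m}\le(1+O(n^{-1/4}))\Big(\alpha+\frac{L_0R^2}{2n}\Big).
\]
The last factor equals $h(R^2/n)$.

\emph{Items 2 and 4.} Let $L'$ be a grid value and let $\alpha$ be such that Lemma~\ref{lem:acc} applies. Put $\bar R^2=R^2+1/N+4\alpha n^3/L'$. The wealth of $\mathsf{Acc}(L',\delta)$ never exceeds $\bar R^2$, so it stays active if $\bar R^2\le N$. In that case the lemma gives
\[
F_i\le\frac{L'\bar R^2}{(1-\delta)i^2}\quad(1\le i\le m),\qquad\sum_{i=1}^mi^2\|g_i\|^2\le\frac{L'^2\bar R^2}{\delta(1-\delta)} .
\]
There are at least $\delta m$ integers $i$ in $[(1-\delta)m,m]$. Take the one with the smallest $i^2\|g_i\|^2$. Then
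\[
\err_n\le F_i+\frac{\|g_i\|^2}{2L'}\le\frac{L'\bar R^2}{(1-\delta)^3m^2}\Big(1+\frac1{2\delta^2m}\Big).
\]
For item 2, take $\alpha=0$ and $L'\in[L,(1+\delta)L]$. For item 4, Young's inequality allows $\alpha=O(L'^{-(1+\nu)/(1-\nu)})$. Take a grid value $L'$ within a factor $2$ of $n^{3(1-\nu)/2}$. Then $\bar R^2=O(1)$ and $\err_n=O(L'/n^2)=O(n^{-(1+3\nu)/2})$.

\emph{Step 2: the trials do no harm.} Now let $n$ count all calls, and let call $n$ belong to epoch $j$. Epoch $i$ has at most $i^4$ failed trials and at most one interrupted trial.

Suppose first that no trial has succeeded in an epoch $i\ge j/2$. Then the trials have used $O(2^{j/2}+j^5m_j)=O(\sqrt n)$ calls. Items 1, 2 and 4 follow from Step 1.

Suppose instead that such a trial has succeeded. The norm $\|g(u)\|$ never increases, and every pair used has $q'\ge j^{-2}$ and $\mu'\ge1/j$. With $G_0=\|g(x_0)\|$, we obtain
\[
\|g(u)\|\le j^3\exp(-2^{j/8}/j)\,G_0,\qquad\|u-x_\star\|\le R+2njG_0 .
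\]
In all three items $f$ has some growth $h$ that depends only on the class. Evaluating $f$ at distance $R$ from $x_0$ in the direction of $g(x_0)$ gives $G_0\le h(4R^2)/R$. Hence $f(u)-f_\star\le\|g(u)\|\,\|u-x_\star\|$ is eventually sm than any negative power of $n$. In item 1, concavity gives $h(R^2/n)\ge h(R^2)/n$. So the three items hold in this case too.

\emph{Step 3: item 3.} Let $q=\mu/L$. For large $j$, the list contains the pair $\mu'=\lfloor j\mu\rfloor/j$, $L'=\lceil jL\rceil/j$, and its ratio $q_j$ tends to $q$. The function $f$ is $\mu'$-strongly convex and $L'$-smooth. Hence $\|u-x_\star\|\le\|g(u)\|/\mu'$ and $\|g(u')\|\le L'\|u'-x_\star\|$. For large $j$ we also have $q_j^{-3/2}(1-\sqrt{q_j})^{m_j}\le1$. By \eqref{eq:item}, a trial with this pair then never fails.

So the whole epoch is spent on trials with $q'\ge q_j$. Its first $k$ calls contain at least $k/(m_j+1)-j^4-1$ successes. Each success multiplies $\|g(u)\|$ by at most
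\[
q_j^{-3/2}(1-\sqrt{q_j})^{m_j}=(1-\sqrt q)^{(1-o(1))(m_j+1)} .
\]
Multiplying over the epochs gives $\|g(u)\|\le LR\,(1-\sqrt q)^{n-o(n)}$. We conclude with $f(u)-f_\star\le\|g(u)\|^2/(2\mu)$, absorbing the constant factor in the $o(n)$ term.
\end{pf}

\end{document}
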